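# Short Proofs of Convergence and Existence Theorems Involving Bregman Distances in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong convergence theorem of Pang, Naraghirad, and Wen for Bregman weak relatively nonexpansive mappings. The space is reflexive, the averaging weights satisfy $\limsup\alpha_n<1$, and the generating function $g$ is continuous, Gâteaux differentiable, strongly coercive, and uniformly convex on bounded sets. The proof makes no estimate in the dual norm, and their assumption of uniform smoothness is not needed. We also derive their existence theorem, for variational inequalities with a continuous operator and a compactness condition, directly from Brouwer's theorem.

## 1. Introduction

The shrinking projection method [2] approximates a fixed point by projecting one initial point onto a decreasing sequence of convex sets. Versions for other geometries appear in [1, 3–7].

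Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed, and convex. A convex, Gâteaux differentiable function $g:E\to\mathbb R$ has the *Bregman distance*
$$D(z,u)=g(z)-g(u)-\langle z-u,\nabla g(u)\rangle\ge0. \tag{1}$$
When $D(\cdot,x)$ has a unique minimizer on a set $S$, we write it as $\operatorname{proj}^g_Sx$. A mapping $T:C\to C$ with fixed point set $F$ is *Bregman weak relatively nonexpansive* when

(i) $F\ne\emptyset$, and $D(w,Tu)\le D(w,u)$ for all $w\in F$ and $u\in C$;

(ii) if $u_n\in C$, $u_n\to v$, and $\|u_n-Tu_n\|\to0$, then $v\in F$.

Convergence in $E$ always means norm convergence.

Pang, Naraghirad, and Wen [1], building on [7, 8], obtained an existence theorem for variational inequalities [1, Theorem 13] and a strong convergence theorem for these mappings [1, Theorem 14]. The second takes most of the work. Its iteration involves $Tx_n$ only through an average $y_n$ formed with gradients, and the difficulty is to pass from convergence of $x_n$ and $y_n$ to convergence of $Tx_n$. In [1] this is done with uniform convexity of the conjugate function $g^*$. The most economical argument we know, used for instance in [5, Theorem 4.4], relies instead on uniform continuity of both $\nabla g$ and $\nabla g^*$ on bounded sets.

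Here we replace that passage through $E^*$ by the elementary inequality
$$(1-\alpha_n)D(y_n,Tx_n)\le D(w,x_n)-D(w,y_n),\qquad w\in F. \tag{2}$$
Its left side is nonnegative, so the iteration never discards a fixed point. Its right side tends to zero when $x_n$ and $y_n$ have a common limit, so $Tx_n$ has that limit too. This gives our main result, Theorem 6, which contains [1, Theorem 14]. Theorem 5 contains [1, Theorem 13].

No result of [1] is used. Beyond elementary convexity, we need three textbook facts:

- Bounded closed convex subsets of a reflexive space are weakly compact.
- A proper, convex, lower semicontinuous function has a continuous affine minorant.
- A continuous self-map of a finite-dimensional simplex has a fixed point (Brouwer's theorem, used only in Theorem 5).

## 2. Properties of Bregman Distances

We say that **(G)** holds if $E$ is reflexive and $g:E\to\mathbb R$ is continuous, convex, Gâteaux differentiable, strongly coercive, and uniformly convex on bounded sets. *Strong coercivity* means that $g(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. *Uniform convexity on bounded sets* means that, for all $r,\varepsilon>0$,
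$$\rho_r(\varepsilon):=\inf_{\substack{\|u\|,\|z\|\le r,\ \|u-z\|=\varepsilon\\ 0<\alpha<1}}\frac{\alpha g(u)+(1-\alpha)g(z)-g(\alpha u+(1-\alpha)z)}{\alpha(1-\alpha)}>0. \tag{3}$$
We assume (G) in this section and the next, and we put
$$M(u,z)=g(u)+g(z)-2g\Big(\frac{u+z}2\Big).$$
The next two lemmas are forms of standard facts (compare [9, 10]).

**Lemma 1.** *For each $w\in E$, the function $D(w,\cdot)$ is continuous.*

*Proof.* For $t\ne0$, the quotient $q_t(u)=\big(g(u+t(w-u))-g(u)\big)/t$ is continuous in $u$ and nondecreasing in $t$. Hence
$$\langle w-u,\nabla g(u)\rangle=\inf_{t>0}q_t(u)=\sup_{t<0}q_t(u)$$
is both upper and lower semicontinuous in $u$. Now use (1). □

**Lemma 2.** *If $\|u\|\le r$ and $\|u-z\|\ge\varepsilon>0$, then*
$$D(u,z)\ge M(u,z)\ge\tfrac12\rho_{r+\varepsilon}(\varepsilon)>0. \tag{4}$$
*In particular, if $\{u_n\}$ is bounded and $D(u_n,z_n)\to0$, then $\|u_n-z_n\|\to0$.*

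*Proof.* By (1), $D(u,z)-M(u,z)=2D\big(\frac{u+z}2,z\big)\ge0$. Let $e=(z-u)/\|z-u\|$ and $\psi(t)=g(u+te)$. For $t\ge0$, the derivative of $t\mapsto M(u,u+te)$ is $\psi'(t)-\psi'(t/2)\ge0$. Thus $M(u,z)\ge M(u,u+\varepsilon e)$, and (3) with $\alpha=1/2$ gives (4). □

## 3. Properties of Bregman Projections and Averages

For projections we use the midpoint argument familiar from the projection theorem in Hilbert space.

**Lemma 3.** *Let $h=g+\ell$, where $\ell:E\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Let $S$ be a closed convex set on which $\ell$ takes a finite value. Then $h$ has bounded sublevel sets and a unique minimizer $p$ on $S$, and*
$$M(p,z)\le h(z)-h(p),\qquad z\in S. \tag{5}$$

*Proof.* Since $\ell$ has a continuous affine minorant and $g$ is strongly coercive, the sublevel sets of $h$ are bounded. The sets $\{z\in S:h(z)\le c\}$, for real $c>\inf_Sh$, are therefore nonempty, nested, and weakly compact. A common point $p$ is a minimizer. For $z\in S$, convexity of $\ell$ and of $S$ gives
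$$M(p,z)+2h(p)\le M(p,z)+2h\Big(\frac{p+z}2\Big)\le h(p)+h(z).$$
This is (5), and uniqueness follows from (4). □

The identity (7) below is known in statistics as the bias–variance, or ambiguity, decomposition for Bregman divergences [11, 12].

**Lemma 4.** *Let $a,b\in E$ and $\alpha\in[0,1]$. Exactly one $y\in E$ satisfies $\nabla g(y)=\alpha\nabla g(a)+(1-\alpha)\nabla g(b)$. If $D(w,b)\le D(w,a)$, then*
$$(1-\alpha)D(y,b)\le D(w,a)-D(w,y). \tag{6}$$

*Proof.* For $\xi\in E^*$, the equation $\nabla g(y)=\xi$ says that $y$ minimizes $g-\langle\cdot,\xi\rangle$ on $E$. It has exactly one solution by Lemma 3.

The expression $\alpha D(z,a)+(1-\alpha)D(z,b)-D(z,y)$ is independent of $z$, because the terms $g(z)$ cancel and so do the terms linear in $z$. Evaluating it at $z=w$ and at $z=y$ gives
$$\alpha D(w,a)+(1-\alpha)D(w,b)-D(w,y)=\alpha D(y,a)+(1-\alpha)D(y,b). \tag{7}$$
Since $D(w,b)\le D(w,a)$ and $D(y,a)\ge0$, we obtain (6). □

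## 4. Applications to Variational Inequalities and Fixed Points

We first consider the problem of finding $x\in C$ with
$$f(x)+\langle x-y,Ax\rangle\le f(y)\qquad\text{for all }y\in C. \tag{8}$$
This is inequality (47) of [1], arranged so that infinite values are never subtracted. The next theorem needs neither (G) nor the preceding lemmas. Its proof combines two classical devices: reduction to finitely many test points, as in Fan [13] and Browder [14], and the projection argument for finite-dimensional variational inequalities [15, Chapter I].

**Theorem 5.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$. Let $g:E\to\mathbb R$ be convex and Gâteaux differentiable, $A:C\to E^*$ continuous, and $f:E\to\mathbb R\cup\{+\infty\}$ proper, convex, and lower semicontinuous. Suppose that, for some $y_0\in C$, the set*
$$K=\{x\in C:\langle y_0-x,\nabla g(x)-Ax\rangle+g(x)+f(x)\le g(y_0)+f(y_0)\}$$
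*is compact. Then (8) has a solution.*

*Proof.* For $y\in C$, the set
$$U(y)=\{x\in C:f(x)+\langle x-y,Ax\rangle>f(y)\}$$
is open in $C$. The inequality defining $K$ can be written as
$$f(x)+\langle x-y_0,Ax\rangle\le f(y_0)+D(y_0,x).$$
Since $D\ge0$, we have $C\setminus K\subset U(y_0)$.

Suppose that (8) has no solution. Then the sets $U(y)$ cover $C$. As $K$ is compact and $U(y_0)$ covers the rest, finitely many nonempty sets $U(z_1),\dots,U(z_m)$ cover $C$. Their nonemptiness forces $f(z_i)<\infty$.

On the standard simplex $\Delta\subset\mathbb R^m$, define continuous functions
$$u(\lambda)=\sum_j\lambda_jz_j,\qquad b_i(\lambda)=f(z_i)+\langle z_i,Au(\lambda)\rangle.$$
Let $P$ be the Euclidean projection onto $\Delta$. Brouwer's theorem gives $\lambda\in\Delta$ with $\lambda=P(\lambda-b(\lambda))$, which means that $b(\lambda)\cdot\lambda\le b(\lambda)\cdot\mu$ for all $\mu\in\Delta$. For $u=u(\lambda)$ and every $i$, convexity of $f$ now yields
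$$f(u)+\langle u,Au\rangle\le b(\lambda)\cdot\lambda\le b_i(\lambda)=f(z_i)+\langle z_i,Au\rangle.$$
Thus the point $u\in C$ lies in no $U(z_i)$, a contradiction. □

We turn to the main result. The theorem of [1] is the case $k=0$, as Remark 7 explains. Allowing a general $k$ covers Bregman $f$-projections by the same proof.

**Theorem 6.** *Assume (G). Let $C\subset E$ be nonempty, closed, and convex, and let $T:C\to C$ be Bregman weak relatively nonexpansive with fixed point set $F$. Let $\alpha_n\in[0,1]$ satisfy $\limsup\alpha_n<1$. Let $k:E\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite at some point of $F$. Given $x\in C$, put $h=D(\cdot,x)+k$, $x_0=x$, $C_0=C$, and, for $n\ge0$,*
$$\begin{aligned}
y_n&=(\nabla g)^{-1}\big[\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(Tx_n)\big],\\
C_{n+1}&=\{z\in C_n:D(z,y_n)\le D(z,x_n)\},\\
x_{n+1}&=\operatorname*{argmin}_{z\in C_{n+1}}h(z).
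\end{aligned} \tag{9}$$
*Then the iteration is well defined, and $\{x_n\}$, $\{y_n\}$, and $\{Tx_n\}$ converge strongly to the unique minimizer of $h$ on $F$. For $k=0$, this point is $\operatorname{proj}^g_Fx$.*

*Proof.* Since $h-g$ is $k$ plus a continuous affine function, Lemma 3 applies to $h$ on every closed convex set containing $F$.

*Step 1. The iteration is well defined.* Suppose that $x_n\in C$ is defined and that $C_n$ is closed, convex, and contains $F$, as is the case for $n=0$. Lemma 4 provides $y_n$ and proves (2) for every $w\in F$. Hence $F\subset C_{n+1}$. The set $C_{n+1}$ is closed and convex because $D(\cdot,y_n)-D(\cdot,x_n)$ is continuous and affine. Lemma 3 then provides $x_{n+1}$.

*Step 2. The sequence $\{x_n\}$ converges.* Fix $w\in F$ with $h(w)<\infty$. For $m\ge n\ge1$, the inclusions $F\subset C_m\subset C_n$ and (5) give
$$h(x_n)\le h(x_m)\le h(w),\qquad M(x_n,x_m)\le h(x_m)-h(x_n).$$
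So $\{x_n\}$ is bounded, $\{h(x_n)\}$ converges, and $M(x_n,x_m)\to0$ as $m\ge n\to\infty$. By (4), $\{x_n\}$ is Cauchy. Its limit $v$ belongs to $S=\bigcap_nC_n$, and lower semicontinuity gives
$$h(v)\le\lim_nh(x_n)\le h(z),\qquad z\in S.$$
Thus $v$ is the unique minimizer of $h$ on the closed convex set $S\supset F$.

*Step 3. The sequences $\{y_n\}$ and $\{Tx_n\}$ converge to $v$, and $v\in F$.* Since $v\in C_{n+1}$, Lemma 1 gives
$$D(v,y_n)\le D(v,x_n)\to0.$$
Hence $y_n\to v$ by Lemma 2. By (2) and Lemma 1,
$$(1-\alpha_n)D(y_n,Tx_n)\le D(w,x_n)-D(w,y_n)\to D(w,v)-D(w,v)=0.$$
Because $\limsup\alpha_n<1$ and $\{y_n\}$ is bounded, Lemma 2 gives $\|y_n-Tx_n\|\to0$. Therefore $Tx_n\to v$, and property (ii) of $T$ shows that $v\in F$. By Step 2, $v$ is the unique minimizer of $h$ on $F$. □

*Remark 7.* Theorem 6 with $k=0$ contains [1, Theorem 14]. The assumptions there include (G), and the condition $\liminf\alpha_n(1-\alpha_n)>0$ implies $\limsup\alpha_n<1$. The mapping written there as $\nabla g^*$ is $(\nabla g)^{-1}$, since $\nabla g(y)=\xi$ makes $y$ a subgradient of $g^*$ at $\xi$. Finally, the sets in [1] are defined by
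$$D(z,y_n)+f(z)\le D(z,x_n)+f(z), \tag{10}$$
where $f$ is proper, convex, and lower semicontinuous. Cancelling $f(z)$, as is done in [1, (65)–(66)], gives (9).

This cancellation must be understood even where $f(z)=+\infty$, for otherwise the statement in [1] fails. To see this, take $E=C=\mathbb R$, $g(t)=t^2$, $T=0$, $\alpha_n=1/2$, and $x=1$, with $f(0)=0$ and $f=+\infty$ elsewhere. Then (10) holds for every $z$, so $x_n=1$ for all $n$, whereas $F=\{0\}$.

One may also read the projections in [1, Theorem 14] as $f$-projections, with $f$ finite somewhere on $F$. That is the case $k=f$ of Theorem 6. The sets defined by (9) and (10) then agree wherever $f$ is finite, so they produce the same iterates.

*Remark 8.* The proofs above compare with earlier ones as follows.

(1) *The dual space.* The arguments in [1] and [5, Theorem 4.4] first bound $\{Tx_n\}$ and the sequences of gradients. They then prove $\|\nabla g(x_n)-\nabla g(Tx_n)\|\to0$ and return to $E$ by uniform continuity of $\nabla g^*$. In the setting of [1], this rests on the duality between uniform convexity and uniform smoothness [1, Propositions 4 and 5]. Properties of the same kind are assumed in [6]. Inequality (2) replaces all these steps, and it also supplies the inclusion $F\subset C_n$.

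(2) *Smoothness.* Only the scalar continuity in Lemma 1 is required. Thus Gâteaux differentiability suffices, while [1, 5, 6] assume uniform smoothness on bounded sets. The related proof of Kimura and Takahashi [3], for the squared norm, assumes a Fréchet differentiable norm and invokes a theorem on projections onto Mosco convergent sets.

(3) *The outline.* The nested sets come from [2]. The Cauchy argument, the use of $v\in C_{n+1}$, and the identification of the limit by its value are established techniques; see [4], which treats $\alpha_n=0$ in finite dimensions. With (5), these steps need neither the variational characterization of Bregman projections nor a proof that $F$ is closed and convex.

(4) *The existence theorem.* The proof of Theorem 5 dispenses with the $f$-projection theory of [1, Theorems 9 and 10], the KKM theorem, and reflexivity. Of $g$ it uses only $D\ge0$. We claim no new method here: once $C\setminus K\subset U(y_0)$ is noticed, the result also follows from Fan's lemma [13]. The appeal to Brouwer's theorem is natural, because Theorem 5 implies it. Indeed, for a continuous self-map $R$ of a compact convex set $C\subset\mathbb R^d$, take $f=0$, $g=\|\cdot\|^2$, and $A=I-R$. Then (8) with $y=Rx$ gives $Rx=x$.
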